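# Local differential privacy on the real line: tail effect in optimal density estimation over Besov ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butucea, Dubois, Kroll and Saumard determined, up to logarithmic factors, the locally private minimax $\mathbb L^r$-risk for compactly supported densities in $\mathcal B^s_{pq}$. They found a dense and a sparse zone, separated by an elbow at $p=r/(s+1)$. We determine how far compactness can be relaxed for privacy levels $\alpha\le1$. Under an arbitrary moment condition $\mathbb E\,w(|X|)\le2$, we bound the risk of all sequentially interactive procedures from below by an explicit functional of $w$. A non-interactive procedure attains this bound, up to a constant free of $w$, in the sparse zone and in the dense zone with $q\le p$ or $r=1$. In the rest of the dense zone at most one logarithm is lost, and none for polynomial moments, exponential moments or supports of any length. It follows that the known dense rate holds if and only if $w$ forces a bounded support, and the known sparse rate holds if and only if $w$ grows at least like a power. For $r>1$ we also prove a stronger lower bound for linear procedures, and we give a procedure that adapts to $w$ and to the Besov parameters within logarithmic factors.

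## 1. Introduction

**Problem statement.** Each of $n$ data holders observes one of the independent real random variables $X_1,\dots,X_n$ with density $f$, and publishes a randomised version of it. The theory of estimating $f$ under integrated risk in [DJW18, BDKS20] assumes that $f$ vanishes outside a fixed interval. Sensitive quantities such as incomes or insurance claims have no natural bound. Without privacy the assumption is often harmless: for instance, it does not affect the mean integrated squared error over Sobolev balls. We ask what it is worth under privacy.

**Locally private estimation.** A sequentially interactive mechanism draws $Z_i\sim Q_i(\cdot\mid X_i,Z_1,\dots,Z_{i-1})$. It is *$\alpha$-private* if
$$Q_i(E\mid x,z_1,\dots,z_{i-1})\le e^\alpha Q_i(E\mid x',z_1,\dots,z_{i-1})$$
for all events $E$, all $x,x'\in\mathbb R$ and all pasts. It is *non-interactive* if no $Q_i$ depends on the past. Throughout,
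$$0<\alpha\le1,\qquad N=n\alpha^2\ge1 .$$

**Besov ellipsoids with a moment condition.** Let $\varphi,\psi$ be bounded orthonormal father and mother wavelets supported in $[-A,A]$, where $\psi$ has $K$ vanishing moments. We normalise the coefficients of $f$ as masses:
$$\bar\theta_{jk}=\int\varphi(2^jx-k)f(x)\,dx,\qquad \theta_{jk}=\int\psi(2^jx-k)f(x)\,dx .$$
For every $j_0\in\mathbb Z$ we have, in $\mathbb L^1$,
$$f=\sum_k\bar\theta_{j_0k}2^{j_0}\varphi(2^{j_0}\cdot-k)+\sum_{j\ge j_0}\sum_k\theta_{jk}2^j\psi(2^j\cdot-k).\tag{1.1}$$
With $\sigma=s+1-1/p$, put
$$\|f\|_{spq}=\|\bar\theta_{0\cdot}\|_p+\big\|(2^{j\sigma}\|\theta_{j\cdot}\|_p)_{j\ge0}\big\|_q .$$
For sufficiently regular wavelets this is an equivalent norm on $\mathcal B^s_{pq}(\mathbb R)$; see [HKPT98].

A *weight* is a non-decreasing function $w:[0,\infty)\to[1,\infty]$ with $w(1)=1$. With the convention $\infty\cdot0=0$, we consider
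$$\mathcal D(w)=\Big\{f\ge0:\ \int f=1,\ \|f\|_{spq}\le L,\ \int w(|x|)f(x)\,dx\le2\Big\}.$$
For $T\ge1$, let $w_T$ equal $1$ on $[0,T]$ and $\infty$ elsewhere. Then $\mathcal D(w_T)$ is the class studied in [BDKS20]. We always assume
$$1\le r<\infty,\qquad 1\le p,q\le\infty,\qquad (1/p-1/r)_+<s<K,\qquad L\ge2\|f_0\|_{spq},$$
where $f_0$ is a fixed $C^\infty$ density supported in $[-1,0]$.

**Minimax framework.** The private minimax risk is
$$\mathcal R(w)=\inf_{Q,\widehat f}\ \sup_{f\in\mathcal D(w)}\mathbb E\|\widehat f-f\|_r^r ,$$
where the infimum runs over all $\alpha$-private mechanisms and all estimators based on $Z_1,\dots,Z_n$. Our rates involve the exponents
$$\kappa=1-\frac r{p(s+1)},\qquad \gamma=\frac{r-1}{p\sigma},\qquad \omega=r-\frac{r-1}\sigma,\qquad \zeta=\frac{(r-1)s}\sigma .$$
Note that $0<\omega\le r$ and $\omega=\zeta+1-\gamma$. The *dense zone* is $p>r/(s+1)$, which is equivalent to $\kappa>0$ and to $\gamma<1$. The *sparse zone* is $p<r/(s+1)$. For fixed $T$ and $s>1/p$, it is shown in [BDKS20] that
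$$\mathcal R(w_T)\gtrsim\begin{cases}N^{-rs/(2s+2)}&\text{if }p>r/(s+1),\\ (\log N/N)^{\omega/2}&\text{if }p\le r/(s+1).\end{cases}\tag{1.2}$$
These bounds are attained there within logarithmic factors by an adaptive procedure. For $p\ge r$ they are attained exactly by a linear one.

**Related work.** Non-private estimation on the whole line is studied in [JL04, RRT11, GL14]. For bounded densities, a tail zone appears when $r<(2s+1)/(s+1/p)$, with risk $n^{-\zeta}$ up to logarithms. Outside this zone the exponents are those of the compact case. The zone disappears under a sufficiently strong tail condition [GL14].

Under local privacy, [DJW18] showed that the rate for estimating a mean depends on the number of finite moments. Györfi and Kroll [GK21] proved universal consistency of private histograms, and minimax rates for Lipschitz densities with bounded support. Pointwise estimation is treated in [RS20, SJ22]. The recent sharp results on the cost of adaptation [CCV25] and on critical losses [LCH26] concern fixed compact domains. We know of no earlier determination of the private $\mathbb L^r$-risk as a function of the tails.

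Several of our ingredients have known origins. The logarithmic cost of locating a point mass under local privacy appears for finite alphabets in [BS15, AKLS21]. Least favourable sparse configurations, and thresholds matched to them, go back to [DJ94]. Level-dependent thresholds that avoid logarithmic losses are used in [DJ96]. Laplace perturbation of wavelet coefficients with summable weights across levels is taken from [BDKS20].

**Main results.** For real $m\ge1$ and $\varepsilon>0$, define
$$h=(m^{1/p}\varepsilon)^{1/\sigma},\qquad \rho=m\varepsilon^rh^{1-r}=m^{1-\gamma}\varepsilon^\omega,\qquad t=mh\,e^{N\varepsilon^2}.\tag{1.3}$$
Think of $m$ bumps, each of mass $\varepsilon$. Up to constants, $h$ is the smallest width that the Besov norm permits, and $\rho$ is the loss incurred by missing the bumps. In an interval of length $t$, no private procedure can locate them reliably.

Call $(m,\varepsilon)$ *admissible* if $m\varepsilon\,w(t(m,\varepsilon))\le1$, and set
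$$\Phi_N=\sup\{\rho(m,\varepsilon):(m,\varepsilon)\text{ admissible}\}.\tag{1.4}$$
We prove that $\mathcal R(w)\gtrsim\Phi_N$ in all cases (Proposition 2.1). In the sparse zone, and in the dense zone if $q\le p$ or $r=1$, we obtain
$$\mathcal R(w)\asymp\Phi_N\quad\text{uniformly over all weights }w$$
(Theorem 4.1). Corollary 4.2 gives explicit rates for all $q$, and Corollary 4.3 characterises the weights for which the rates (1.2) survive off the elbow.

In contrast with the non-private case, the tails affect the entire dense zone, however light they are. For example, take Hölder densities, squared loss and a bounded moment of order $\beta$. The rate $N^{-s/(s+1)}$ of the compact case then becomes
$$N^{-\frac s{s+1}\cdot\frac{2\beta+1}{2\beta+2}} .$$
Corollary 4.4 shows that the zone in which linear procedures are optimal shrinks as well. Section 5 treats adaptation for $r>1$. The longer proofs are in the appendices.

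**Notational conventions.** The constants $c,C,\delta>0$, and those implied by $\lesssim$ and $\asymp$, may depend on $s,p,q,r,L,f_0$ and the wavelets. Unless stated otherwise, they do not depend on $n$, $\alpha$ or $w$. We put
$$B=\sup_x\sum_k\big(|\varphi(x-k)|+|\psi(x-k)|\big),\qquad I_{jk}=2^{-j}[k-A,k+A].$$
Let $F_N(\varepsilon)$ be the supremum in (1.4) over $m$ alone, with $\sup\emptyset=0$. It vanishes for $\varepsilon>1$, so
$$\Psi_N:=\Phi_N+\sum_{\nu\ge0}F_N(2^\nu N^{-1/2})\lesssim\Phi_N\log(eN).$$
Decreasing $m$ or $\varepsilon$ preserves admissibility. The pair $(1,e^{-\sigma}N^{-1/2})$ has $t\le1$ and is therefore admissible. Hence
$$\varepsilon_*:=\sup\{\varepsilon:(1,\varepsilon)\text{ admissible}\}\gtrsim N^{-1/2},\qquad \Phi_N\ge\varepsilon_*^\omega,\tag{1.5}$$
and $\Phi_N=\varepsilon_*^\omega$ when $\gamma\ge1$.

## 2. Lower bounds

The first bound covers both zones and the elbow.

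**Proposition 2.1.** *For every weight $w$ we have $\mathcal R(w)\gtrsim\Phi_N$.*

If $w$ is bounded, then $(1,1/\sup w)$ is admissible for every $N$, and no procedure is uniformly consistent.

We call a procedure *linear* if its mechanism is non-interactive and $\widehat f=\sum_iH_i(Z_i)$ for measurable maps $H_i$ with values in $\mathbb L^r$. The mechanism is otherwise arbitrary. This covers the linear estimator of [BDKS20], and also estimators whose deterministic bandwidth varies with the location. Let $\mathcal R^{\rm lin}(w)$ be the minimax risk among linear procedures. For them, the exponential in (1.3) can be replaced by a power.

**Proposition 2.2.** *Let $r>1$, $m\ge1$ and $\varepsilon>0$. If*
$$m\varepsilon\,w\big(mh\,(1\vee N\varepsilon^2)^{r/2}\big)\le1,$$
*then $\mathcal R^{\rm lin}(w)\gtrsim\rho(m,\varepsilon)$.*

Taking $m=1$ and $\varepsilon^{r+1/\sigma}=N^{-r/2}$ gives $\mathcal R^{\rm lin}(w)\gtrsim N^{-rs'/(2s'+2)}$ with $s'=s-1/p+1/r$. For $p<r$ this matches the upper bound proved in [BDKS20] for their linear estimator. No other non-interactive mechanism allows a linear estimator to improve on it.

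## 3. Privacy mechanisms

A *row* of level $j$ is a family of functions $\varphi(2^j\cdot-k)$, or of functions $\psi(2^j\cdot-k)$, with $k$ in a subset of $\mathbb Z$. A mechanism is specified by a collection of rows, an integer *rank* $d\ge0$ for each row, and a number $\lambda_u\ge1$ for each member $u$ of a row. For every $u$ with $\lambda_u\le N$, the $i$-th data holder releases
$$Z_{iu}=u(X_i)+\frac{b_u}\alpha W_{iu},\qquad b_u=16B(d+1)^2.\tag{3.1}$$
The $W_{iu}$ are independent standard Laplace variables. In each of the three mechanisms below, finitely many numbers are released.

**First privacy mechanism (dense zone).** The line is cut into annuli, each with its own resolution. Let $\nu_0$ be a large integer. For $\nu\ge0$ put $\varepsilon_\nu=2^{\nu+\nu_0}N^{-1/2}$ and
$$\bar\rho_\nu=\begin{cases}2\Phi_N&\text{if }q\le p\text{ or }r=1,\\ 2\sum_{\mu\ge0}2^{-\omega|\nu-\mu|}F_N(\varepsilon_\mu)&\text{otherwise,}\end{cases}\qquad m_\nu=1\vee(\bar\rho_\nu\varepsilon_\nu^{-\omega})^{1/(1-\gamma)} .$$
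Let $h_\nu,\rho_\nu,t_\nu$ be the quantities (1.3) for $(m_\nu,\varepsilon_\nu)$, and define $j_\nu\in\mathbb Z$ by $h_\nu/2<2^{-j_\nu}\le h_\nu$. If $r>1$, let $\nu^*$ be the first index with $m_\nu=1$. If $r=1$, let $\nu^*=0$.

The ratios $m_\nu/m_{\nu-1}$ lie in $[2^{-2\omega/(1-\gamma)},1]$. Hence $h_\nu\asymp h_{\nu-1}$, with constants free of $\nu_0$. Since $t_\nu=m_\nu h_\nu\exp(4^{\nu+\nu_0})$, we can fix $\nu_0$, depending only on $s,p,r,A$, such that $4^{\nu_0}\ge r$ and
$$t_{\nu+1}\ge4t_\nu,\qquad t_\nu\ge2A\,(h_\nu\vee h_{\nu+1})\qquad(\nu\ge0).\tag{3.2}$$

Put $S_0=[-2t_0,2t_0]$ and $S_\nu=\{2t_{\nu-1}<|x|\le2t_\nu\}$ for $1\le\nu\le\nu^*$. To $S_\nu$ we attach a $\varphi$-row of level $j_\nu$ and rank $0$, and for each $d\ge0$ a $\psi$-row of level $j_\nu+d$ and rank $d$. These rows contain the indices $k$ for which $I_{jk}$ meets $S_\nu$. We set $\lambda_u=(d+1)N\varepsilon_\nu^2$.

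**Second privacy mechanism (sparse zone).** Let $m=1$ and $\varepsilon=2\varepsilon_*\vee\sqrt{r/N}$. Take $h,t$ from (1.3), and define $j_*\in\mathbb Z$ by $h/2<2^{-j_*}\le h$. We use a $\varphi$-row of level $0$ and $\psi$-rows of all levels $j\ge0$, with the indices for which $I_{jk}$ meets $[-t,t]$. A row of level $j$ has rank $d=|j-j_*|$, and $\lambda_u=(d+1)N\varepsilon^2$.

**Third privacy mechanism (adaptation).** We use a $\varphi$-row of level $0$ and $\psi$-rows of all levels $j\ge0$, with all $k\in\mathbb Z$. A row of level $j$ has rank $j$, and $\lambda_u=(j+1)^2+\log(1+|k|)$.

**Proposition 3.1.** *The three mechanisms are non-interactive and $\alpha$-private.*

*Proof.* By (3.2), the intervals $I_{jk}$ attached to $S_\nu$ lie in
$$S_\nu^+=\{t_{\nu-1}\le|x|\le3t_\nu\},\qquad t_{-1}=0,$$
and no point lies in more than two of these sets. So, in each mechanism, at most four rows of any given rank contain a function that is non-zero at a given $x$. It follows that
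$$\sum_u\frac{|u(x)|}{b_u}\le\sum_{d\ge0}\frac{4B}{16B(d+1)^2}\le\frac12 .$$
The ratio of the conditional densities of $Z_i$ given $x$ and given $x'$ is at most $\exp\big(\alpha\sum_u|u(x)-u(x')|/b_u\big)\le e^\alpha$. ∎

## 4. Upper bounds and minimax rates

Let $\bar Z_u=n^{-1}\sum_iZ_{iu}$. We estimate a released coefficient $\int uf$ by soft thresholding:
$$\widehat\theta_u=\operatorname{sign}(\bar Z_u)\Big(|\bar Z_u|-5b_u\sqrt{\lambda_u/N}\Big)_+ .\tag{4.1}$$
All other coefficients are estimated by zero. For the second and third mechanisms, $\widehat f$ is obtained by inserting these estimates in (1.1) with $j_0=0$. For the first mechanism we do this separately on each $S_\nu$, with $j_0=j_\nu$, and we set $\widehat f(x)=0$ for $|x|>2t_{\nu^*}$.

**Theorem 4.1.** *Let $w$ be any weight and $p\ne r/(s+1)$. Use the first mechanism in the dense zone and the second in the sparse zone.*

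*(a) In the sparse zone, and in the dense zone if $q\le p$ or $r=1$,*
$$\sup_{f\in\mathcal D(w)}\mathbb E\|\widehat f-f\|_r^r\asymp\mathcal R(w)\asymp\Phi_N .$$

*(b) In the dense zone with $q>p$ and $r>1$,*
$$\Phi_N\lesssim\mathcal R(w)\le\sup_{f\in\mathcal D(w)}\mathbb E\|\widehat f-f\|_r^r\lesssim\Psi_N\lesssim\Phi_N\log(eN).$$

For the usual weights, the restriction on $q$ disappears because $\Psi_N\asymp\Phi_N$ when $r>1$. Put $T_N=N^{s/(2\sigma)}$ and, in the dense zone, $\beta_c=\zeta/(2-2\gamma)$.

**Corollary 4.2.** *Let $p\ne r/(s+1)$, $1\le q\le\infty$, $\beta>0$ and $T\ge1$. For all sufficiently large $N$, the order of $\mathcal R(w)$ is given by the following table. The constants and the lower limit on $N$ may depend on $\beta$, but not on $T$.*

| Weight $w(x)$ | Dense zone | Sparse zone |
|---|---|---|
| $w_T$, $T\le T_N$ | $T^\kappa N^{-\frac{rs}{2s+2}}$ | $\big(\frac{\log N}N\big)^{\omega/2}$ |
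| $w_T$, $T>T_N$ | $\big(1\wedge\frac{\log(eT/T_N)}N\big)^{\zeta/2}$ | $\big(1\wedge\frac{\log T}N\big)^{\omega/2}$ |
| $\exp((x^\beta-1)_+)$ | $(\log N)^{\kappa/\beta}N^{-\frac{rs}{2s+2}}$ | $\big(\frac{\log N}N\big)^{\omega/2}$ |
| $(1\vee x)^\beta$ | $N^{-\frac{rs}{2s+2}+\frac{\kappa s}{2\sigma+2\beta(s+1)}}$ | $\big(\frac{\log N}N\big)^{\omega/2}$ |
| $(1+\log_+x)^\beta$ | $N^{-\zeta/2}(\log N)^{\zeta/2-\beta(1-\gamma)}$ if $\beta>\beta_c$; $\ N^{-\frac{\beta\omega}{2\beta+1}}$ if $\beta<\beta_c$ | $N^{-\frac{\beta\omega}{2\beta+1}}$ |

The exponent $\zeta/2$ in the second line is half of the non-private tail exponent, and it governs the whole dense zone. The last line has a further elbow at $\beta_c$. Below it, the hardest alternative is a single remote bump.

The next statement says exactly how far the assumption of compact support in (1.2) can be weakened.

**Corollary 4.3.** *Fix $\alpha$ and a weight $w$, and let $n\to\infty$. Here the constants may depend on $w$.*

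*(a) In the dense zone, $\mathcal R(w)=O(N^{-rs/(2s+2)})$ if and only if $w(T)=\infty$ for some finite $T$.*

*(b) In the sparse zone, $\mathcal R(w)=O((\log N/N)^{\omega/2})$ if and only if there are $c,\beta>0$ with $w(x)\ge cx^\beta$ for all $x$.*

On a fixed compact interval, linear procedures are optimal when $p\ge r$. Under a moment condition this boundary moves.

**Corollary 4.4.** *Let $r>1$, $p>r/(s+1)$ and $w(x)=(1\vee x)^\beta$ with $\beta>0$. The following hold for large $N$, with constants that may depend on $\beta$.*

*(a) If $\beta(1-r/p)>s(1-1/r)$, then $\mathcal R^{\rm lin}(w)\asymp\mathcal R(w)$.*

*(b) If $\beta(1-r/p)<s(1-1/r)$, then $\mathcal R^{\rm lin}(w)\gtrsim N^\delta\,\mathcal R(w)$ for some $\delta>0$.*

In particular, for Sobolev balls and squared loss ($p=q=r=2$), every linear procedure loses a power of $N$, whatever the order $\beta$ of the moment. Without privacy, a kernel estimator is rate optimal in this case with no moment condition at all.

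## 5. Upper bound for the adaptive estimator

The third mechanism and its estimator depend only on $n$, $\alpha$ and the wavelets.

**Theorem 5.1.** *Let $1<r<\infty$. For all $s,p,q,L$ as in Section 1, including the elbow $p=r/(s+1)$, and for every weight $w$, the estimator based on the third mechanism satisfies*
$$\sup_{f\in\mathcal D(w)}\mathbb E\|\widehat f-f\|_r^r\lesssim(\log(eN))^{6r+2}\,\Phi_N .$$

Since $r=1$ always lies in the dense zone, Proposition 2.1 and Theorems 4.1 and 5.1 identify $\mathcal R(w)$ up to a power of $\log(eN)$ for all our parameters and all weights.

## 6. Discussion

In [BDKS20], local privacy is likened to an inverse problem with degree of ill-posedness $1/2$. On the real line a second feature becomes visible. Sampling noise shrinks where the density is small, whereas privacy noise does not: the mass of a cell is uncertain at the scale $N^{-1/2}$ even in an almost empty region. This is why unbounded tails affect the whole dense zone. In the sparse zone only one bump has to be located, and the room available to it enters only through a logarithm.

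We have not determined the exact logarithmic factor on the elbow. It also remains open in the dense zone for $q>p$ and $r>1$ when $\Psi_N$ is of larger order than $\Phi_N$, as for the logarithmic weight with $\beta=\beta_c$. The power of the logarithm in Theorem 5.1 has not been optimised, and we have not treated privacy levels that grow with $n$.

## Appendix A. Proofs of Section 2

### A.1. The hypotheses

Let $m\ge1$, $\varepsilon>0$ and $Y\ge1$ satisfy $m\varepsilon\,w(mhY)\le1$. In particular $m\varepsilon\le1$. For a small constant $c\le1/4$, put
$$m'=\lfloor m\rfloor,\qquad M=\lceil8Y\rceil,\qquad h'=h/9,\qquad\varepsilon'=c\varepsilon .$$
Divide $[0,m'Mh']\subset[0,mhY]$ into $m'$ blocks, each made of $M$ cells of length $h'$. Let $g_{bk}$ be the density $f_0$, shifted and rescaled to the $k$-th cell of block $b$. For $v\in\{1,\dots,M\}^{m'}$ define the density
$$f_v=(1-m'\varepsilon')f_0+G_v,\qquad G_v=\varepsilon'\sum_bg_{b,v_b}.$$

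We check that $f_v\in\mathcal D(w)$. First, $\int w(|x|)f_v\le1+m'\varepsilon'w(mhY)\le2$. Next, Hölder's inequality and Taylor's formula, together with the vanishing moments, give
$$2^{j(1-1/p)}\|\theta_{j\cdot}(G_v)\|_p\lesssim\|G_v\|_p\wedge2^{-jK}\|G_v^{(K)}\|_p .$$
The bumps lie in distinct cells and $\varepsilon m^{1/p}=h^\sigma$. Therefore
$$2^{j\sigma}\|\theta_{j\cdot}(G_v)\|_p\lesssim c\,\big((2^jh')^s\wedge(2^jh')^{s-K}\big).$$
The sum over $j$ is $O(c)$, and $\|\bar\theta_{0\cdot}(G_v)\|_p\le Bm'\varepsilon'\le Bc$. Thus $\|f_v\|_{spq}\le L$ for small $c$.

We use the following form of the contraction principle of [DJW18]. Let $v,v'$ differ in one block, so that $\frac12\|f_v-f_{v'}\|_1=\varepsilon'$. Let $Q$ be one $\alpha$-private kernel, and write $Qf$ for its output law. For any event $E$, the oscillation of $x\mapsto Q(E\mid x)$ is at most $(e^\alpha-1)\inf_xQ(E\mid x)$. Hence $|Qf_v(E)-Qf_{v'}(E)|\le2\alpha\varepsilon'\,Qf_{v'}(E)$, that is,
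$$\Big|\frac{dQf_v}{dQf_{v'}}-1\Big|\le2\alpha\varepsilon' .\tag{A.1}$$

Put the uniform prior on $v$. In both proofs below we fix a block $b$ and all coordinates of $v$ except $v_b$. We write $P_k$ for the law of $(Z_1,\dots,Z_n)$ when $v_b=k$. It suffices to show that the risk on block $b$, averaged over $k$, is $\gtrsim\varepsilon^rh^{1-r}$. Summing over the $m'\ge m/2$ blocks then gives a Bayes risk $\gtrsim\rho(m,\varepsilon)$.

### A.2. Proof of Proposition 2.1

Let $(m,\varepsilon)$ be admissible and take $Y=e^{N\varepsilon^2}$. Apply (A.1) conditionally on the past. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_k,P_{k'})\le4c^2N\varepsilon^2\le\tfrac13\log M .$$
Since $M\ge8$, Fano's inequality shows that every estimator of $k$ errs with average probability at least $1-\frac13-\frac{\log2}{\log M}\ge\frac13$.

Apply this to the index $k$ for which $\varepsilon'g_{bk}$ is closest to $\widehat f$ in $\mathbb L^r$ of the block. When that index is wrong, the triangle inequality shows that the loss on the block is at least
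$$2^{-r}\|\varepsilon'g_{b1}-\varepsilon'g_{b2}\|_r^r\asymp\varepsilon^rh^{1-r}.\qquad∎$$

### A.3. Proof of Proposition 2.2

Take $Y=(1\vee N\varepsilon^2)^{r/2}$ and a linear procedure of finite maximal risk. Let $\xi_k$ be the integral of $\widehat f$ over the $k$-th cell of the block. For $k'\ne k$ put
$$a_k=\|\xi_k-\varepsilon'\|_{\mathbb L^r(P_k)},\qquad a_{kk'}=\|\xi_k\|_{\mathbb L^r(P_{k'})}.$$
By Hölder's inequality on each cell, the averaged risk on the block is at least
$$\frac{h'^{\,1-r}}M\sum_k\Big(a_k^r+\sum_{k'\ne k}a_{kk'}^r\Big).\tag{A.2}$$

Let $1+D_i$ be the likelihood ratio of $Z_i$ under $P_k$ with respect to $P_{k'}$. Under $P_{k'}$ the $D_i$ are independent and centred, and they are bounded by $2\alpha\varepsilon'$ by (A.1). The variable $\xi_k$ is an integrable sum of independent functions of the individual $Z_i$, so each summand is integrable. Consequently
$$\mathbb E_k\xi_k-\mathbb E_{k'}\xi_k=\mathbb E_{k'}\Big[\xi_k\sum_iD_i\Big]\le C\sqrt N\,\varepsilon'\,a_{kk'} .$$
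Here we used Hölder's inequality, and Hoeffding's inequality for the moment of $\sum_iD_i$ of order $r/(r-1)$.

It follows that $\varepsilon'\le a_k+(1+C\sqrt N\varepsilon')a_{kk'}$, and so $\varepsilon^r\lesssim a_k^r+Ya_{kk'}^r$. Average this over the $M-1\ge Y$ values of $k'$. Each bracket in (A.2) is then $\gtrsim\varepsilon^r$. ∎

## Appendix B. Proofs of Section 4

### B.1. Auxiliary bounds

Consider a row of level $j$, and write $\theta_k$ for the corresponding coefficients of $f$. By the definition of $B$,
$$\sum_k|\theta_k|\le B\int_{\bigcup_kI_{jk}}f .\tag{B.1}$$
By bounded overlap of the supports, errors $e_k$ in these coefficients produce in (1.1) a function $G$ with $\|G\|_r^r\lesssim2^{j(r-1)}\sum_k|e_k|^r$. Jensen's inequality gives $\|\sum_{d\ge0}G_d\|_r^r\lesssim\sum_d(d+1)^{2r}\|G_d\|_r^r$. With Fatou's lemma, the risk of each expansion that we use is therefore at most a constant times
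$$\sum_{\text{rows}}(d+1)^{2r}\,2^{j(r-1)}\sum_k\mathbb E|\widehat\theta_k-\theta_k|^r .\tag{B.2}$$

**Lemma B.1.** *Let $u$ belong to a row of rank $d$, and put $\theta=\int uf$ and $\lambda=\lambda_u$. Then*
$$\mathbb E|\widehat\theta_u-\theta|^r\lesssim(d+1)^{2r}\Big\{\big(|\theta|\wedge\sqrt{\lambda/N}\big)^r+(\lambda/N)^{r/2}e^{-2\lambda}\Big\}.$$

*Proof.* If $\lambda>N$, then $\widehat\theta_u=0$ and $|\theta|\le B$, so the claim holds.

Let $\lambda\le N$ and $\xi=\bar Z_u-\theta$. The variable $\alpha(Z_{iu}-\theta)/b_u$ is the sum of a standard Laplace variable and an independent centred variable whose range has length at most $2$. For $|z|\le1/2$ its moment generating function is at most $e^{z^2/2}/(1-z^2)\le e^{2z^2}$. Chernoff's bound with $z=\frac12\sqrt{\lambda/n}$ gives
$$\mathbb P\big(|\xi|>x\,b_u\sqrt{\lambda/N}\big)\le2e^{-(x-1)\lambda/2}\qquad(x>0).\tag{B.3}$$
With $\tau=5b_u\sqrt{\lambda/N}$, integration yields $\mathbb E(|\xi|-\tau)_+^r\lesssim\tau^re^{-2\lambda}$.

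If $|\xi|\le\tau$, then $\widehat\theta_u$ lies between $0$ and $\theta$, and within $2\tau$ of $\theta$. Soft thresholding is $1$-Lipschitz, so in all cases
$$|\widehat\theta_u-\theta|\le|\theta|\wedge2\tau+(|\xi|-\tau)_+ .\qquad∎$$

In the first two mechanisms, each row is associated with a pair $(m,\varepsilon)$ such that $y:=N\varepsilon^2\ge r$. We will check that a row of rank $d$ has $O(2^dme^y)$ members and satisfies $2^j\lesssim2^d/h$. Since $2^{dr}e^{y-2(d+1)y}\le e^{-y-d}$, Lemma B.1 then bounds its term in (B.2) by a constant times
$$(d+1)^{5r}\Big\{2^{j(r-1)}\sum_k(|\theta_k|\wedge\varepsilon)^r+\rho\,e^{-y-d}\Big\}.\tag{B.4}$$

In view of Proposition 2.1, only the upper bounds of Theorem 4.1 remain to be proved.

### B.2. Proof of Theorem 4.1 in the dense zone

**Step 1: the pairs $(m_\nu,\varepsilon_\nu)$.** We have $\rho_\nu=\bar\rho_\nu\vee\varepsilon_\nu^\omega>F_N(\varepsilon_\nu)$. So these pairs are not admissible:
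$$w(t_\nu)>1/(m_\nu\varepsilon_\nu).\tag{B.5}$$
For $\nu<\nu^*$ we have $\rho_\nu=\bar\rho_\nu$. If $\nu^*\ge1$, then $\rho_{\nu^*}=\varepsilon_{\nu^*}^\omega\le2^\omega\rho_{\nu^*-1}$. Also $\varepsilon_0^\omega\lesssim\Phi_N$ by (1.5). Hence
$$\max_{\nu\le\nu^*}\rho_\nu\lesssim\Phi_N\ \text{ in case (a)},\qquad\sum_{\nu\le\nu^*}\rho_\nu\lesssim\Psi_N\ \text{ in case (b)}.\tag{B.6}$$
A row of rank $d$ attached to $S_\nu$ has $O(t_\nu2^{j_\nu+d})=O(2^dm_\nu e^{N\varepsilon_\nu^2})$ members. Thus (B.4) applies.

**Step 2: the approximation term of one row.** Fix such a row and write $m,\varepsilon,\rho$ for $m_\nu,\varepsilon_\nu,\rho_\nu$. Put
$$z_k=\frac{|\theta_k|}\varepsilon,\qquad U=\frac1m\sum_kz_k,\qquad E=\frac{2^{d(r-1)}}m\sum_k(z_k\wedge1)^r .$$
The first term inside the braces of (B.4) is $O(\rho E)$. For a $\varphi$-row, and for every row when $r=1$, we have $E\le U$.

For a $\psi$-row, put $V=2^{j\sigma}\|(\theta_k)\|_p$. Then $V\le L$ if $j\ge0$, and $V\le B2^{j\sigma}$ if $j<0$ by (B.1). Since $2^{-j_\nu\sigma}\le m^{1/p}\varepsilon$,
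$$m^{-1/p}\|z\|_p\le V2^{-d\sigma}.\tag{B.7}$$

Let $r>1$ and $p<\infty$. Set $\vartheta=1$ if $p\le r$, and $\vartheta=(r-1)/(p-1)$ if $p>r$. Then $(z\wedge1)^r\le z^{1-\vartheta+\vartheta p}$, and Hölder's inequality gives
$$E\le2^{-d(\vartheta p\sigma-r+1)}\,U^{1-\vartheta}V^{\vartheta p}.$$
The number $\vartheta p\sigma-r+1$ is positive. For $p\le r$ this is the condition $\gamma<1$, and for $p>r$ it follows from $p\sigma>p-1$. If $p=\infty$, (B.7) gives $E\le2^{-ds(r-1)}UV^{r-1}$. Thus, for $r>1$,
$$E\lesssim2^{-\delta d}(U+V^p),\tag{B.8}$$
where the term $V^p$ is omitted if $p=\infty$.

**Step 3: the central interval.** A row attached to $S_0$ has $O(2^dm_0)$ members, because $N\varepsilon_0^2$ is a constant. Hence $E\lesssim1$ for the $\varphi$-row. For the $\psi$-rows, (B.7) and Hölder's inequality give $U\lesssim2^{d(1-1/p)}2^{-d\sigma}=2^{-ds}$. By Step 2, $E$ decays geometrically in $d$ for every $r\ge1$. Summing (B.4), the risk on $S_0$ is $O(\rho_0)$.

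If $r=1$, the loss outside $S_0$ is at most $2/w(t_0)\le2m_0\varepsilon_0=2\rho_0$ by (B.5), and (B.6) completes the proof. Assume from now on that $r>1$.

**Step 4: the annuli and the exterior.** Treat the exterior $\{|x|>2t_{\nu^*}\}$ as a further annulus $S_{\nu^*+1}$, with $t_{\nu^*+1}=\infty$. Give it the same $m,\varepsilon,h,\rho$ and base level as $S_{\nu^*}$, and attach rows to it in the same way, all estimated by zero. By (3.2), the sets $S_\nu^+$ still contain the intervals attached to $S_\nu$, and each point lies in at most two of them. Therefore
$$\eta_\nu:=\int_{S_\nu^+}w(|x|)f(x)\,dx\qquad\text{satisfies}\qquad\sum_\nu\eta_\nu\le4 .$$

Let $1\le\nu\le\nu^*+1$. On $S_\nu^+$ we have $w(|x|)\ge w(t_{\nu-1})$. By (B.1) and (B.5), every row attached to $S_\nu$ has
$$U\le B\,\frac{m_{\nu-1}\varepsilon_{\nu-1}}{m_\nu\varepsilon_\nu}\,\eta_\nu\lesssim\eta_\nu .$$
In the exterior $m=1$, so this gives $|\theta_k|\lesssim\varepsilon$. The zero estimates thus have errors $O(|\theta_k|\wedge\varepsilon)$, and (B.4) holds there too.

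Summing (B.4) over all rows and using Step 2, we obtain
$$\mathbb E\|\widehat f-f\|_r^r\lesssim\rho_0+\sum_{\nu=1}^{\nu^*+1}\rho_\nu\Big(e^{-N\varepsilon_\nu^2}+\eta_\nu+\sum_{d\ge0}2^{-\delta d/2}V_{\nu d}^p\Big).$$
Here $V_{\nu d}$ is the value of $V$ for the $\psi$-row of rank $d$ attached to $S_\nu$. Each bracket is $O(1)$, so (B.6) proves (b).

For (a), it suffices to show that the sum of all the brackets is $O(1)$. This is clear for the first two terms, and the third is absent if $p=\infty$. Each index $(j,k)$ occurs in at most two $\psi$-rows. Hence, for $q\le p<\infty$,
$$\sum_{\nu,d}V_{\nu d}^p\le2\sum_{j\in\mathbb Z}\big(2^{j\sigma}\|\theta_{j\cdot}\|_p\big)^p\le2L^p+2B^p\sum_{j<0}2^{j\sigma p}\lesssim1 .\qquad∎$$

### B.3. Proof of Theorem 4.1 in the sparse zone

By (1.5), $\rho=\varepsilon^\omega\asymp\Phi_N$. The pair $(1,\varepsilon)$ is not admissible, so $\varepsilon w(t)>1$. This forces $t>1$: either $w(t)>1$, or $\varepsilon>1$ and then $t\ge h>1$. A row of level $j\ge0$ thus has $O(t2^j)=O(2^de^{N\varepsilon^2})$ members, and (B.4) applies.

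The mass of $f$ outside $[-t,t]$ is at most $2\varepsilon$. By (B.1), each omitted coefficient is $O(\varepsilon)$. Its error is therefore covered by extending the sum in (B.4) to all $k\in\mathbb Z$.

We have $p<r$, $\varepsilon\asymp2^{-j_*\sigma}$ and $\|(\theta_k)\|_p\le L2^{-j\sigma}$. For $j\le j_*$,
$$2^{j(r-1)}\sum_k(|\theta_k|\wedge\varepsilon)^r\le L^p\varepsilon^{r-p}2^{j(r-1-p\sigma)}\lesssim\rho\,2^{-d(r-1-p\sigma)} .$$
For $j>j_*$ the same quantity is at most $L^r2^{j(r-1-r\sigma)}\lesssim\rho\,2^{-d\sigma\omega}$. Both $r-1-p\sigma$ and $\sigma\omega$ are positive. Hence the sum of (B.4) over all rows is $O(\rho)$. ∎

### B.4. Proof of Corollary 4.2

By Theorem 4.1, we have to evaluate $\Phi_N$, and to check that $\Psi_N\lesssim\Phi_N$ in the dense zone when $r>1$. Put $\ell=mh$ and $y=N\varepsilon^2$. From (1.3),
$$(m\varepsilon)^{s+1}=\ell^\sigma\varepsilon^s,\qquad t=\ell e^y,\qquad\rho=\ell^\kappa\varepsilon^{rs/(s+1)}=\varepsilon^\zeta(m\varepsilon)^{1-\gamma}.\tag{B.9}$$
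So the admissible pairs are those with
$$\ell^\sigma\ge\varepsilon\qquad\text{and}\qquad\ell^\sigma\varepsilon^s\,w(\ell e^y)^{s+1}\le1 .$$
Define
$$\ell_N=\sup\{x:x^\sigma w(x)^{s+1}\le N^{s/2}\}\ge1,\qquad\Delta_N=\ell_N^\kappa N^{-rs/(2s+2)} .$$
The choice $\ell=\ell_N/3$, $\varepsilon=3^{-\sigma}N^{-1/2}$ is admissible. Hence, for every weight,
$$\Phi_N\gtrsim\Delta_N .\tag{B.10}$$

**Polynomial and exponential weights, dense zone.** Both weights satisfy $w(zx)\ge z^\beta w(x)$ for $x,z\ge1$. Put $x=2\ell_N$, so that $x^\sigma w(x)^{s+1}>N^{s/2}$, and consider an admissible pair.

If $y\le1$, then either $\ell\le x$, or admissibility gives $(\ell/x)^\sigma y^{s/2}\le1$. In both cases $\ell\le xy^{-s/(2\sigma)}$. Since $rs/(s+1)-\kappa s/\sigma=\zeta$, we get $\rho\lesssim\Delta_Ny^{\zeta/2}\le\Delta_N$.

If $y\ge1$, then either $\ell e^y\le x$, or admissibility gives $(\ell/x)^\sigma(\ell e^y/x)^{\beta(s+1)}\le1$. In both cases $\ell\le xe^{-\delta y}$ for some $\delta>0$. Hence $\rho\lesssim\Delta_N\,y^{rs/(2s+2)}e^{-\delta\kappa y}$.

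Summing over $y=4^\nu$ gives $\Psi_N\lesssim\Delta_N$. It remains to note that $\ell_N=N^{s/(2\sigma+2\beta(s+1))}$ for the polynomial weight, and $\ell_N\asymp(\log N)^{1/\beta}$ for the exponential one.

**The weight $w_T$, dense zone.** An admissible pair has $m\varepsilon\le1$, $y\le N$ and $\ell\le Te^{-y}$. By (B.9),
$$\rho\le N^{-\zeta/2}\min\Big\{y^{\zeta/2},\ (T/T_N)^\kappa\,y^{rs/(2s+2)}e^{-\kappa y}\Big\}.$$
If $T\le T_N$, then $\ell_N=T$. The second bound gives $\Psi_N\lesssim\Delta_N$, which matches (B.10).

If $T>T_N$, put $\Lambda=\log(eT/T_N)$ and $z=1\wedge\Lambda/N$. Use the first bound for $y\le2\Lambda$. For $y>2\Lambda$ use the second, in which $(T/T_N)^\kappa e^{-\kappa y}\le e^{-\kappa y/2}$. This gives $\Phi_N\lesssim z^{\zeta/2}$. If $r>1$, then $\zeta>0$, and summing gives $\Psi_N\lesssim z^{\zeta/2}$. Conversely, the choice $\varepsilon=e^{-\sigma}z^{1/2}$, $\ell=e^{-1}z^{-s/(2\sigma)}$ is admissible and has $\rho\asymp z^{\zeta/2}$.

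**The same three weights, sparse zone.** Here $\Phi_N=\varepsilon_*^\omega$. For $w_T$, the pair $(1,\varepsilon)$ is admissible exactly when
$$\varepsilon\le1\qquad\text{and}\qquad N\varepsilon^2\le\log T+\sigma^{-1}\log(1/\varepsilon).$$
Hence $\varepsilon_*^2\asymp1\wedge\log(eNT)/N$, which gives the first two entries.

Every weight satisfies $w\le w_1$, so $\varepsilon_*^2\gtrsim\log(eN)/N$ always. If $w(x)\ge cx^\beta$, admissibility of $(1,\varepsilon)$ implies $c\,\varepsilon^{1+\beta/\sigma}e^{\beta N\varepsilon^2}\le1$. Thus
$$w(x)\ge cx^\beta\ \text{ for all }x\quad\Longrightarrow\quad\varepsilon_*^2\asymp\log(eN)/N .\tag{B.11}$$

**Logarithmic weight.** Let $y_1=(1\vee\sigma^{-1})\log N$. If $y\ge y_1$, $m\ge1$ and $m\varepsilon\le1$, then $N^{-1/2}\le\ell^\sigma\le N^{s/2}$. So $|\log\ell|\le y/2$, and $w(t)\asymp y^\beta$. For $y\ge y_1$, admissibility therefore implies $m\varepsilon\le Cy^{-\beta}$ and is implied by $m\varepsilon\le cy^{-\beta}$. Taking $m=1$ gives $\varepsilon_*\asymp N^{-\beta/(2\beta+1)}$, which settles the sparse zone.

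In the dense zone, (B.9) gives
$$F_N(\varepsilon)\lesssim N^{-\zeta/2}\,y^{(1-\gamma)(\beta_c-\beta)}\qquad(y\ge y_1).$$
The reverse inequality holds for $y_1\le y\le cN^{1/(2\beta+1)}$, and $F_N(\varepsilon)=0$ for $y>CN^{1/(2\beta+1)}$.

Now let $y<y_1$. If $m\varepsilon\ge(\log N)^{-\beta}$, then (B.9) gives $\ell\ge N^c$ for large $N$, so $w(t)\gtrsim(\log N)^\beta$. Hence every admissible pair has $m\varepsilon\lesssim(\log N)^{-\beta}$, and
$$F_N(\varepsilon)\lesssim\varepsilon^\zeta(\log N)^{-\beta(1-\gamma)}\qquad(y<y_1).$$
These bounds are largest at $y\asymp\log N$ if $\beta>\beta_c$, and at $y\asymp N^{1/(2\beta+1)}$ if $\beta<\beta_c$. Their values there are the stated rates. For $r>1$ they decay geometrically along $y=4^\nu$ away from the maximum, so $\Psi_N\asymp\Phi_N$. ∎

### B.5. Proof of Corollary 4.3

(a) If $w$ is finite everywhere, then $\ell_N\to\infty$. Since $\kappa>0$, Proposition 2.1 and (B.10) exclude the stated rate. If $w(T)=\infty$, then $\mathcal D(w)\subset\mathcal D(w_T)$ and Corollary 4.2 applies.

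(b) Sufficiency follows from (B.11) and Theorem 4.1. Conversely, suppose that the stated rate holds. By Proposition 2.1 there is a $C$ such that $(1,\varepsilon)$, with $\varepsilon=(C\log N/N)^{1/2}$, is not admissible for large $n$. For large $n$ we then have
$$w(N^C)\ge w(\varepsilon^{1/\sigma}e^{N\varepsilon^2})>1/\varepsilon\ge N^{1/4}.$$
The weight is non-decreasing and at least $1$, and consecutive values of $N$ have ratio at most $2$. Hence $w(x)\ge cx^{1/(4C)}$ for all $x$. ∎

### B.6. Proof of Corollary 4.4

Put $D=\sigma+\beta(s+1)$, so that $\ell_N^D=N^{s/2}$. By Corollary 4.2, $\mathcal R(w)\asymp\Delta_N$. For $y\ge1$ define
$$\varepsilon=\sqrt{y/N},\qquad\ell=\ell_N\,y^{-\frac{s+r\beta(s+1)}{2D}},\qquad\tilde t=\ell\,y^{r/2}=\ell_N\,y^{\frac{r\sigma-s}{2D}}\ge1 .$$
Let $m$ be determined by (B.9). Substitution gives
$$m\varepsilon\,w(\tilde t)=1,\qquad\rho=\Delta_N\,y^\chi,\qquad\chi=\frac{s(r-1)-r\beta(1-r/p)}{2D}.\tag{B.12}$$

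(b) Here $\chi>0$. Take for $y$ a positive power of $N$ so small that $\ell\ge1\ge\varepsilon$. Then $m\ge1$, and Proposition 2.2 gives the claim.

(a) Here $\chi<0$ and $p>r$. Take $y_\nu=y_0\Gamma^\nu$, and let $m_\nu,\varepsilon_\nu,h_\nu,\rho_\nu,\tilde t_\nu$ be the corresponding quantities. All are geometric sequences, with $m_\nu$ decreasing and $\tilde t_\nu$ increasing. Choose $\Gamma$ so that $\tilde t_{\nu+1}\ge4\tilde t_\nu$. Then choose the constant $y_0$ so large that $\tilde t_\nu\ge2A(h_\nu\vee h_{\nu+1})$ whenever $m_\nu\ge1$. For large $N$ we have $m_0\ge1$. Let $\nu^*$ be the last index with $m_\nu\ge1$, so that $m_{\nu^*}\asymp1$.

Build the annuli and rows of the first mechanism from these sequences, with $\tilde t_\nu$ in place of $t_\nu$. Release all members of the $\varphi$-rows for $\nu\le\nu^*$ by (3.1), and nothing else. Estimate their coefficients by $\bar Z_u$ and all others by zero. This procedure is linear, and it is $\alpha$-private by the proof of Proposition 3.1.

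By (B.3) with $\lambda=1$, each released coefficient has risk $O(N^{-r/2})$. The $\varphi$-row of $S_\nu$ has $O(m_\nu y_\nu^{r/2})$ members, so it contributes $O(\rho_\nu)$ to (B.2).

Since $p>r$, the proof of (B.8) remains valid with $z_k^r$ in place of $(z_k\wedge1)^r$. Steps 3 and 4 of Section B.2, with (B.12) in place of (B.5), give $U\lesssim1$ for every $\psi$-row and for the exterior $\varphi$-row. In the latter row $|\theta_k|\lesssim\varepsilon_{\nu^*}$, because $m_{\nu^*}\asymp1$. So the rows estimated by zero also contribute $O(\rho_\nu)$ on each $S_\nu$. The total risk is at most a constant times $\sum_\nu\Delta_Ny_\nu^\chi\lesssim\Delta_N$. ∎

## Appendix C. Proof of Theorem 5.1

For a row of level $j$, write $\lambda_{jk}=(j+1)^2+\log(1+|k|)$ and put
$$x_k=|\theta_k|\wedge\sqrt{\log(e+|k|)/N}.$$
Since $\lambda_{jk}\le2(j+1)^2\log(e+|k|)$, Lemma B.1 and (B.2) bound the risk by a constant times
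$$\sum_{\text{rows}}(j+1)^{5r}2^{j(r-1)}\sum_kx_k^r+N^{-r/2}\sum_{j\ge0}\sum_{k\in\mathbb Z}(j+1)^{4r}2^{j(r-1)}\lambda_{jk}^{r/2}e^{-2\lambda_{jk}} .\tag{C.1}$$
The last double sum converges, and $N^{-r/2}\le N^{-\omega/2}\lesssim\Phi_N$ by (1.5). It remains to bound the first sum.

**Fine levels and small coefficients.** We have $2^{j(r-1)}\sum_k|\theta_k|^r\lesssim2^{-\delta j}$. For $p\le r$ this holds with $\delta=\sigma\omega$. For $p>r$ it holds with $\delta=(r-1)s$, by interpolation between $\|\theta\|_1\le B$ and $\|\theta\|_p\le L2^{-j\sigma}$. So the levels above $J=C\log(eN)$ contribute $O(N^{-r/2})$ if $C$ is large.

Fix a row of level $j\le J$, and let $\varepsilon_{\min}=2^{-J}N^{-r/(2r-2)}$. By (B.1), the indices with $x_k\le\varepsilon_{\min}$ contribute at most $BN^{-r/2}$ to $2^{j(r-1)}\sum_kx_k^r$. The other indices fall into $O(\log(eN))$ classes of the form $\{k:\varepsilon<x_k\le2\varepsilon\}$ with $\varepsilon\ge\varepsilon_{\min}$.

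**One class.** Consider a class with $m\ge1$ members. Then $m\varepsilon\le B$ and $m^{1/p}\varepsilon\le L2^{-j\sigma}$. Hence $h(m,\varepsilon)\lesssim2^{-j}$, and the class contributes $O(\rho(m,\varepsilon))$ to $2^{j(r-1)}\sum_kx_k^r$. Also $\log m\le\Lambda:=C'\log(eN)$ for a constant $C'\ge1$.

We claim that $(m,\varepsilon')$ is admissible for $\varepsilon'=c\varepsilon/\sqrt\Lambda$, if the constant $c\le1/2$ is small enough.

Put $Y=m\vee e^{N\varepsilon^2}$. If $N\varepsilon^2\le2\Lambda$, then $e^{N\varepsilon'^2}\le2$. Otherwise $me^{N\varepsilon'^2}\le e^{N\varepsilon^2}$. In both cases $me^{N\varepsilon'^2}\le2Y$, and so
$$t':=t(m,\varepsilon')\le2(cL)^{1/\sigma}\,2^{-j}Y .$$
Let $Y_0=8A+8$. Choose $c$ so small that $t'\le2^{-j}Y/Y_0$ and $4Bc\le1$. If $Y\le Y_0$, then $w(t')=1$ and $m\varepsilon'\le1$, which proves the claim.

Suppose that $Y>Y_0$. Then at least half of the indices in the class satisfy $|k|\ge A+Y/8$. If $Y=m$, this follows by counting the integers of smaller modulus. If $Y=e^{N\varepsilon^2}$, it holds for all the indices, because $x_k>\varepsilon$ implies $e+|k|>Y$. For these indices $I_{jk}\subset\{|x|\ge t'\}$, so (B.1) yields
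$$\frac{m\varepsilon}2\le B\int_{|x|\ge t'}f\le\frac{2B}{w(t')} .$$
Hence $m\varepsilon'w(t')\le4Bc\le1$, and the claim is proved.

**Conclusion.** By the claim,
$$\rho(m,\varepsilon)=(\varepsilon/\varepsilon')^\omega\rho(m,\varepsilon')\lesssim(\log(eN))^{\omega/2}\,\Phi_N .$$
Summing over the classes and over the levels $j\le J$ in (C.1) gives a risk of order at most $(\log(eN))^{5r+2+\omega/2}\,\Phi_N$. Since $\omega\le r$, the theorem follows. ∎
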